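# A forgetful teacher and a black-box learner

Claude

*Autonomous unpublished manuscript*

## Abstract

Dasgupta, Hsu, Poulis & Zhu (2019) showed that a teacher who does not know a learner's hypothesis class can still find a nearly optimal teaching set, provided it may quiz the learner along the way. Their teacher keeps a running record of the learner's mistakes on every instance. We ask how much of this record is needed.

Suppose there are $m$ instances, $N$ hypotheses, and a teaching set of size $t$, and write $\kappa=t\ln N$. We show that the worst-case number of examples for a teacher who carries $M$ bits from one quiz to the next is
$$\min\left\{\sqrt{\kappa m},\ \kappa\sqrt{m/M}\right\},$$
up to factors logarithmic in $m$, whenever $N\ge m^4$ and $\kappa,M\ll m/\log m$. Thus the first $\kappa$ bits of memory are of almost no use, and nearly optimal teaching requires nearly linear memory.

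Our teachers make $O(tm)$ probes, which we prove optimal. We also show that storing a constant number of the learner's old classifiers does not remove the polynomial dependence on $m$.

## 1. Introduction

Let $\mathcal X$ be a finite instance space, $\mathcal H$ a class of binary classifiers on it, and $h^*\in\mathcal H$ a target. We identify each hypothesis with its *error set*
$$\Delta(h)=\{x\in\mathcal X: h(x)\ne h^*(x)\}.$$
A *teaching set* is a set of instances that meets every nonempty error set (Goldman & Kearns, 1995). Throughout, $m=|\mathcal X|$, $N\ge2$ is a bound on $|\mathcal H|$, and $t\ge1$ is a bound on the size of the smallest teaching set.

Dasgupta et al. (2019) studied teachers who do not know $\mathcal H$. Without interaction, such a teacher may have to label all of $\mathcal X$. If it can probe the learner's current classifier between examples, then $O(t\log m\log N)$ examples suffice.

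One motivation for small teaching sets is that the learner may be unable to remember a large one. But their teacher remembers a great deal: it maintains a weight for each instance, which summarizes the learner's past mistakes there.

To see why such a record helps, let $\mathcal X$ consist of a point $z$ and about $\sqrt m$ blocks of $\sqrt m$ points each. For each block, the learner has a hypothesis that errs on that block and on $z$. Then $\{z\}$ is a teaching set. A teacher who keeps records can correct one mistake, quiz the learner again, and recognize $z$ as the only repeated mistake. A teacher who keeps none sees about $\sqrt m$ equally plausible candidates on every quiz.

A human student, or a remote service that updates its model in place, cannot be asked afterwards what it used to believe. The teacher knows only what it wrote down. This raises two questions.

- How many examples does a teacher need if it can remember only $M$ bits?
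- How much must it find out about the learner's classifiers in the first place?

### 1.1. Contributions

Let $\kappa=t\ln N$ and
$$\Phi=\min\left\{\sqrt{\kappa m},\ \kappa\sqrt{m/M}\right\}.$$
Suppose $N\ge m^4$ and $\kappa,M\le cm/\log m$, for a small constant $c$. Our main result is that the worst-case number of examples for an $M$-bit teacher lies between
$$\Omega\big(\Phi/\sqrt{\log m}\big)\quad\text{and}\quad O(\Phi\log m).$$

We start with the lower bound (Section 2). It holds even if the teacher has unlimited computation, can reread the examples it has given, and can probe the learner's uncertainty.

Two teachers give the upper bound. The first has no memory and simply corrects a random mistake. It uses $O(\sqrt{\kappa m})$ examples (Section 3). The second follows a few mistakes for a limited time, and uses $O(t\log m\log N\sqrt{m/M})$ examples (Section 4). At $M=m$ this is the bound of Dasgupta et al.

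Next we turn to probes (Section 5). Dasgupta et al. proved a lower bound of order $m$ and an upper bound of $O(tm\log m)$. We show that the answer is $\Theta(tm)$. If probes may be arbitrary yes/no questions about the current classifier, then teaching with $s$ examples takes about $\kappa m/s$ of them.

Finally, we let the teacher hold $k$ of the learner's classifiers at a time (Section 6). For $t=1$, $N\le m$, and little other memory, the exponent of $m$ in the number of examples lies between $1/(k+2)$ and $1/(k+1)$. We do not close this gap for $k\ge2$.

### 1.2. Large instance spaces

To teach a class of VC dimension $v$ to error $\epsilon$, Dasgupta et al. pass to a sample with $m\approx v/\epsilon$ and $\ln N\approx v\ln m$. Their bound is then polylogarithmic in $1/\epsilon$.

Our results show that, for classes of this size, the exponential saving depends on the teacher's memory. With $t$, $v$ and $M$ fixed, the number of examples grows roughly as $\epsilon^{-1/2}$. If the teacher may remember as much as the learner, so that $M$ is the space needed to store the examples, then the number of examples is about $\kappa^{2/3}m^{1/3}$. This grows as $\epsilon^{-1/3}$.

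### 1.3. Related work: teaching

The closest work is Dasgupta et al. (2019), which builds on the online set cover algorithm of Alon et al. (2009). We use their doubling of weights, and Lemma 6 is a form of their rounding argument. Cicalese et al. (2020) refined the bounds and considered learners that lack the target or are not adversarial. Bhore, Gupta & Kumar (2026) improved online hitting set bounds for structured set systems. To our knowledge, the teacher's memory has not been studied in this model.

Balbach & Zeugmann (2011) limit the memory of the *learner*. Angluin & Dohrn (2017) design learners that exploit random counterexamples, whereas our learner is arbitrary.

### 1.4. Related work: small-space algorithms

Finding a recurring mistake resembles finding a frequent item in a stream. Our second teacher adapts the *sample-and-hold* method of Estan & Varghese (2003). Our memory lower bound uses the information complexity method of Bar-Yossef et al. (2004) and an inequality of Jayram (2009), applied to random inputs as in Braverman et al. (2016). Memory tradeoffs are also known for prediction with expert advice (Srinivas et al., 2022; Peng & Rubinstein, 2023).

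In teaching, the stream reacts to the algorithm. Its sets must come from a fixed class and must avoid every example given so far. The teacher can therefore change the stream by spending examples, and the learner can change it in response. Both sides of our tradeoff depend on this interaction.

## 2. A lower bound for forgetful teaching

We add an $M$-bit *notebook* to the protocol of Dasgupta et al.

> In each round:
> - The learner presents, as a black box, some $h\in\mathcal H$ consistent with the examples so far.
> - The teacher reads its notebook and probes $h$.
> - The teacher either stops, or rewrites its notebook and hands over a nonempty batch of examples $(x,h^*(x))$. It loses access to $h$.

The teacher knows $\mathcal X,h^*,t,N$. The learner sees only the batches. We write $S$ for the set of points taught so far. The teacher *succeeds* if the last classifier presented is $h^*$.

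An *$(s,M)$-teacher* never gives more than $s$ examples, and succeeds with probability at least $1/2$ against every learner with the given parameters.

For the lower bounds, we give the teacher unlimited scratch space within a round, a random tape that it may reread, and the list of all its earlier batches. In this section and Section 5 it may also make *uncertainty probes*. Such a probe reports whether the hypotheses consistent with $S$ disagree on a given point.

**Theorem 1** *Suppose $N\ge m^4$ and $\kappa\le s\le m/100$. If an $(s,M)$-teacher exists, then*
$$s^2\left(1+\frac{12M}{\kappa}\right)\ \ge\ \frac{\kappa m}{8000\ln(2m+1)}.$$

This gives the lower bound of Section 1.1. When $\kappa,M\le cm/\log m$, the inequality rules out $s=\lceil\kappa\rceil$, and hence all smaller budgets too. For $s>m/100$ there is nothing to prove.

### 2.1. A learner that hides its teaching set

Set
$$\rho=\frac{\ln N}{8s},\qquad d=1+\left\lfloor\frac{\ln N}{4\ln(m+1)}\right\rfloor,\qquad L=\left\lceil20(s+1)N^{1/4}\right\rceil.$$
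Note that $\rho\le1/8$ and $td\le\kappa\le s$. A *$\rho$-random set* contains each point of $\mathcal X$ independently with probability $\rho$.

Draw independent uniform points $z_1,\dots,z_t$, called *keys*, and independent $\rho$-random sets $B_1,\dots,B_L$, called *decoys*. The class $\mathcal H$ consists of $h^*$ and the hypotheses with the following error sets:

- $\{z_j\}\cup(B_l\setminus E)$, for all $j,l$ and all $E\subset\mathcal X$ with $|E|<d$;
- $\{z_j,x\}$, for all $j$ and all $x\in\mathcal X$.

The keys form a teaching set, and
$$|\mathcal H|\le1+tm+tL(m+1)^{d-1}\le1+tm+41s^2\sqrt N\le N.$$
The second family makes uncertainty probes useless: while any key is untaught, the learner is uncertain exactly on $\mathcal X\setminus S$.

The learner works in *sweeps*. In each sweep it goes through $j=1,\dots,t$ and, if $z_j\notin S$, holds a *lesson* on key $j$:

- It advances through its list of decoys to the next one, $B$, that is disjoint from $S$.
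- In each round it presents the error set $(\{z_j\}\cup B)\setminus S$.
- The lesson ends once $z_j$ is taught or at least $d$ examples have arrived during the lesson.

If all keys have been taught, or the decoys run out, it presents $h^*$. Every classifier it presents is consistent and belongs to $\mathcal H$.

### 2.2. Proof of Theorem 1

Fix the teacher's random tape so that it succeeds with probability at least $1/2$ against this random learner.

First we make the list of decoys infinite. There are at most $s+1$ lessons. The expected number of decoys examined for each is at most $(1-\rho)^{-s}\le e^{2\rho s}=N^{1/4}$. So more than $L$ are examined with probability at most $1/20$, and the teacher succeeds against the infinite list with probability at least $0.45$.

With an infinite list, each chosen decoy is a fresh $\rho$-random subset of $\mathcal X\setminus S$. We may therefore draw independent $\rho$-random sets $Z_{ij}$ in advance, and let the lesson on key $j$ in sweep $i$ present
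$$(\{z_j\}\cup Z_{ij})\setminus S.$$
We follow this game for $q=\lfloor2s/(td)\rfloor+1$ sweeps, or until the teacher stops or all keys are taught.

Call $\Pi=(\Pi_1,\dots,\Pi_q)$ a *record of size $b$* if, for every fixed choice of keys:

1. $\Pi_i$ is a function of $\Pi_1,\dots,\Pi_{i-1}$ and $Z_{i1},\dots,Z_{it}$;
2. $\Pi$ determines the examples given in the first $q$ sweeps;
3. $\Pi$ takes at most $e^b$ values.

We will show that every record is large. The idea is to give key $j$ a *twin*: a second point that is misclassified throughout the lessons on $j$. A small record is barely affected by the twin, so the twin is rarely taught. But the teacher cannot tell the twin from the key.

Fix the keys, an index $j$, and a point $x$. For $A\subset[q]$, let $P_A$ be the law of $\Pi$ when $x$ is added to $Z_{ij}$ for every $i\in A$. Let $v_A$ be the unit vector with entries $\sqrt{P_A(\pi)}$. The next lemma is due to Jayram (2009); we include its short proof.

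**Lemma 2** $\displaystyle\|v_{[q]}-v_\emptyset\|^2\le4\sum_{i=1}^q\|v_{\{i\}}-v_\emptyset\|^2.$

PROOF: By property 1, $P_A(\pi)$ is a product of $q$ factors, and the $i$th depends on $A$ only through whether $i\in A$. So for disjoint $A,A'$ we have $P_AP_{A'}=P_\emptyset P_{A\cup A'}$ pointwise. Hence
$$\|v_A-v_{A'}\|=\|v_{A\cup A'}-v_\emptyset\|.$$
For disjoint sets $A_1,\dots,A_n$ with $n$ even, put $\Sigma=\sum_a\|v_{A_a}-v_\emptyset\|^2$. Expanding squares gives $\sum_{a<a'}\|v_{A_a}-v_{A_{a'}}\|^2\le n\Sigma$. A random perfect matching contains each pair with probability $1/(n-1)$. So the sets can be merged in pairs while multiplying $\Sigma$ by at most $n/(n-1)$.

Start from the singletons, padded with empty sets to a power of two, and merge repeatedly. The total factor is at most $\prod_{r\ge1}2^r/(2^r-1)<4$. □

Let $\tau$ be the total variation distance between $P_\emptyset$ and $P_{[q]}$, averaged over the keys and over uniform $j$ and $x$.

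**Lemma 3** *For a record of size $b$, we have $\tau\le2\sqrt{b/(\rho tm)}$.*

PROOF: Fix the keys, and let $\xi_{ijx}$ indicate that $x\in Z_{ij}$. These bits are independent, so, measuring information in nats,
$$\sum_{i,j,x}I(\xi_{ijx};\Pi)\le b.$$
For given $j,x$, the law of $\Pi$ conditioned on $\xi_{ijx}=1$ is $P_{\{i\}}$. Therefore
$$I(\xi_{ijx};\Pi)\ge\rho\,\mathrm{KL}(P_{\{i\}}\,\|\,P_\emptyset)\ge\rho\,\|v_{\{i\}}-v_\emptyset\|^2.$$
By Lemma 2, the average of $\|v_{[q]}-v_\emptyset\|^2$ over $j,x$ is at most $4b/(\rho tm)$. The total variation distance is at most $\|v_{[q]}-v_\emptyset\|$, and Jensen's inequality finishes the proof. □

**Lemma 4** *Every record has size $b\ge\kappa m/(8000s)$.*

PROOF: Here "taught" means taught during the first $q$ sweeps. Choose the keys, $j$ and $x$ at random. Write $\Pr$ for the original game, and $\Pr'$ for the game in which $x$ is added to every $Z_{ij}$, $i\le q$.

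In the second game, exchanging $z_j$ and $x$ changes nothing up to and including the first batch that contains either of them. They are therefore equally likely to belong to that batch, which gives
$$\Pr{}'(z_j\text{ taught})\le2\Pr{}'(x\text{ taught}).$$
In the original game $x$ is independent of the run, so $\Pr(x\text{ taught})\le s/m$. By property 2,
$$\Pr(z_j\text{ taught})\le\tau+2(s/m+\tau)\le0.02+3\tau.$$

In a successful run, $z_j$ is taught for at least half of the indices $j$. Otherwise the run contains $q$ complete sweeps, each with more than $t/2$ lessons of at least $d$ examples, and $qtd/2>s$. Markov's inequality and Lemma 3 now give
$$0.45\le2(0.02+3\tau)\le0.04+12\sqrt{b/(\rho tm)}.$$
Hence $b\ge\rho tm/1000=\kappa m/(8000s)$. □

To prove Theorem 1, let $\Pi_i$ consist of the batches given in sweep $i$ and the notebook at the end of that sweep. It is empty if the game has already ended. This is a record.

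The sequence of batches has at most $(2m+1)^s$ values: list the examples, flag the last of each batch, and pad to length $s$. Given the keys, this sequence determines its own division into sweeps. The notebooks have at most $2^{qM}$ values, and
$$q\le\frac{3s}{td}\le\frac{12s\ln(m+1)}{\kappa}.$$
So the record has size $s(1+12M/\kappa)\ln(2m+1)$, and Lemma 4 yields the theorem. □

## 3. Teaching by correcting a random mistake

Theorem 1 says that a teacher with $M\le\kappa$ needs roughly $\sqrt{\kappa m}$ examples. This is achieved with no notebook and no knowledge of $t$ or $N$.

> In each round, probe the points of $\mathcal X$ in a fresh random order. Teach the first one that is misclassified. If there is none, stop.

**Theorem 5** *This teacher always succeeds. In expectation it gives at most $\sqrt{tm(2\ln N+3)}$ examples and makes at most $(t+1)m$ probes.*

### 3.1. Exposure

Both of our teachers act in steps. Given the past, a step assigns a probability $\pi(x)$ to each point. It then selects for teaching either a single point drawn from $\pi$, or each point $x$ independently with probability $\pi(x)$.

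The *exposure* $u(x)$ is the sum of the values $\pi(x)$ over the steps so far. For a set $D$, write $u(D)=\sum_{x\in D}u(x)$, and likewise $\pi(D)$. Let $\Lambda$ be the largest value that $u(\Delta(h))$ ever takes for a hypothesis $h\in\mathcal H$ that is still consistent.

**Lemma 6** *For all $a\ge0$, $\Pr(\Lambda\ge a)\le Ne^{-a}$. Consequently $\mathbb E\Lambda\le\ln N+1$.*

PROOF: Fix $h$. A step of either kind misses $\Delta(h)$ with probability at most $e^{-\pi(\Delta(h))}$. Thus
$$e^{u(\Delta(h))}\cdot\mathbf 1(h\text{ is consistent})$$
is a nonnegative supermartingale that starts at 1. By the maximal inequality, it reaches $e^a$ with probability at most $e^{-a}$. Take a union bound over $\mathcal H$, and integrate the tail. □

### 3.2. Proof of Theorem 5

No point is taught twice, so the teacher eventually stops, and it stops only at $h^*$. Let $\Delta_1,\dots,\Delta_n$ be the nonempty error sets presented, and put $Q=\sum_i1/|\Delta_i|$.

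Fix a teaching set of size at most $t$. Round $i$ teaches one of its points with probability at least $1/|\Delta_i|$, so $\mathbb EQ\le t$. That round takes at most $m/|\Delta_i|$ probes in expectation, and the last round takes $m$. This gives the bound on probes.

Round $i$ adds $1/|\Delta_i|$ to the exposure of each point of $\Delta_i$. It therefore increases $\sum_xu(x)^2$ by
$$\frac{2u(\Delta_i)+1}{|\Delta_i|}\le\frac{2\Lambda+1}{|\Delta_i|}.$$
At the end $\sum_xu(x)=n$, so $n^2/m\le\sum_xu(x)^2\le(2\Lambda+1)Q$. By Cauchy–Schwarz and Lemma 6,
$$\mathbb En\le\sqrt{m\cdot\mathbb E(2\Lambda+1)\cdot\mathbb EQ}\le\sqrt{tm(2\ln N+3)}.\qquad\square$$

## 4. Teaching by following a few mistakes

A notebook lets the teacher see whether a mistake recurs before spending an example on it.

### 4.1. A sample-and-hold procedure

The procedure in Figure 1 begins with a random batch, which forces all later error sets to be small. After that, it enters a small fraction of the learner's mistakes in its notebook. Each time a recorded mistake recurs, its chance of being taught doubles. The notebook is erased periodically.

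For a sufficiently large constant $C\ge80$, set $\ell=\lceil\lg m\rceil+1$, $\lambda=\ln(20N)$, and
$$n=\left\lceil Ct\ell\sqrt{m/M}\right\rceil,\qquad p_0=\frac{n\lambda}{m},\qquad\gamma=\frac{80t}{n},\qquad W=2t\ell.$$
If $p_0\ge1$, the teacher simply teaches all of $\mathcal X$, which meets the bounds below. Assume from now on that $p_0<1$.

> 1. Teach each $x\in\mathcal X$ independently with probability $p_0$.
> 2. Perform $n$ steps, grouped into *windows* of $W$ steps. Erase the notebook's entries at the start of each window. In each step:
>    - For each $x\in\mathcal X$:
>      - Toss an *entry coin* with heads probability $\gamma$. If it shows tails and $x$ is not in the notebook, skip $x$.
>      - Probe $x$. If it is classified correctly, skip $x$.
>      - If $x$ is not in the notebook, enter it with count $c(x)=0$.
>      - Add 1 to $c(x)$, and mark $x$ with probability $\min\{1,2^{c(x)-1}p_0\}$.
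>    - If any points were marked in this step, teach them and receive a new classifier.

*Figure 1.* The sample-and-hold teacher. A step that marks nothing leaves the current classifier in place.

**Theorem 7** *Suppose $C\ell^2\le M\le m$. With probability at least $3/4$, the teacher of Figure 1 succeeds, uses at most $M$ bits of memory, makes $O(tm)$ probes, and gives*
$$O\left(t\cdot\log m\cdot\log N\cdot\sqrt{m/M}\right)$$
*examples.*

The teacher can stop when any of these budgets is about to be exceeded, so it is an $(s,M)$-teacher for $s$ of this order. If $t$ is unknown, it can try $t=1,2,4,\dots$ and check the result of each run with $m$ probes. The budgets double from run to run. Once the guess is large enough, each run fails with probability at most $1/4$. So the same bounds on examples and probes hold in expectation.

### 4.2. Proof of Theorem 7

We analyze the procedure with no budgets imposed. The main concern is that the learner might avoid a point while it is in the notebook and return to it after an erasure. The first lemma rules this out. It uses the fact that a point has no influence on the learner until it is taught.

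**Lemma 8** *The final classifier is $h^*$ with probability at least $19/20$.*

PROOF: Let $T$ be a teaching set of size at most $t$, and take $x\in T$. Consider a *shadow run* that uses the same coins, for both teacher and learner, but never teaches $x$. Each point is processed using only its own coins, its own count, and the current classifier. So the classifiers of the shadow run are independent of the coins of $x$, and they agree with those of the real run until $x$ is taught.

Call a step of the shadow run *early* if $x$ is misclassified in that step and in at least $\ell-1$ later steps of the same window. Let $G_x$ count the early steps up to and including the first one in which the entry coin of $x$ shows heads. If there is no such step, $G_x$ counts them all. By independence, $\mathbb EG_x\le1/\gamma$.

Suppose an early step shows heads and the real run has not yet taught $x$. After that step $x$ is in the notebook. It is then taught within its next $\ell-1$ misclassifications, because $2^{\ell-1}p_0\ge1$. Each window has at most $\ell-1$ misclassifications of $x$ that are not early. So the real run misclassifies $x$ in at most
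$$G_x+\ell+\ell\lceil n/W\rceil$$
steps.

Once $h^*$ is presented, nothing more is marked and $h^*$ stays in place. Failure therefore means that each of the $n$ steps misclassifies a point of $T$. Since $n\ge80t\ell$, this implies
$$n\le\sum_{x\in T}G_x+\frac n2+2t\ell\le\sum_{x\in T}G_x+\frac{3n}4.$$
By Markov's inequality, the probability of this is at most $4t/(\gamma n)=1/20$. □

To apply Lemma 6, we treat the initial batch as a step, and imagine that the entry coins of each later step are tossed before any marking.

**Lemma 9** *With probability at least $19/20$, at most $40n\lambda$ examples are given.*

PROOF: The initial batch has expected size $n\lambda$. Suppose a later step raises the count of $x$ to $c$. Since $x$ is misclassified, it has not been taught, so none of its earlier probabilities was capped at 1. Before this step, its exposure is therefore at least
$$p_0+\sum_{c'=1}^{c-1}2^{c'-1}p_0=2^{c-1}p_0\ge\pi(x).$$
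Hence the probabilities in any step sum to at most $u(\Delta(h))\le\Lambda$, where $h$ is the current classifier. The expected number of examples is at most $n\lambda+n\,\mathbb E\Lambda\le2n\lambda$. Apply Markov's inequality. □

**Lemma 10** *With probability at least $17/20$, the teacher uses at most $M$ bits and makes $O(tm)$ probes.*

PROOF: With probability at least $19/20$ we have $\Lambda<\lambda$. Every point has exposure at least $p_0$, so in that case every error set in the $n$ steps has fewer than $\lambda/p_0=m/n$ points.

Within a window, list in order the entry coins tossed for misclassified points. Let $K$ be the number of heads among the first $\lfloor Wm/n\rfloor$ of them, padding the list with fresh coins if needed. Then $K$ is binomial with mean at most
$$\mu=\gamma Wm/n=160t^2\ell m/n^2.$$
If $\Lambda<\lambda$, the notebook has at most $K$ entries throughout the window.

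Since $\mathbb Ee^K\le e^{2\mu}$, with probability at least $19/20$ every window has $K\le2\mu+\ln(20n)$. An entry takes $O(\ell)$ bits, as do the loop counters. We have $n\le m$, so the memory used is $O(M/C^2+\ell^2)$. This is at most $M$ when $C$ is large.

Each probe is due either to an entry coin showing heads or to an existing entry. The expected number of heads is $n\gamma m=80tm$. If $\Lambda<\lambda$, the probes of existing entries number at most the sum, over steps, of the current window's $K$. This sum has expectation at most $n\mu\le2tm$. One more use of Markov's inequality, with failure probability $1/20$, completes the proof. □

The three lemmas have total failure probability at most $1/4$, which proves Theorem 7.

## 5. Lower bounds on the number of probes

Both of our teachers make $O(tm)$ probes. This cannot be improved, even with unlimited memory and a linear number of examples.

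**Theorem 11** *Suppose $N>tm$. Any teacher that gives at most $m/8$ examples and succeeds with probability at least $1/2$ makes, against some learner, at least $t\lfloor m/4\rfloor/8$ probes in expectation.*

PROOF: Draw independent uniform keys $z_1,\dots,z_t$. Let $\mathcal H$ consist of $h^*$ and all error sets $\{z_j,x\}$, including those with $x=z_j$. The learner presents $\{z_j\}$ for the least $j$ with $z_j\notin S$, and we call these rounds *stage $j$*. If every key has been taught, it presents $h^*$.

Fix $j$, and consider a modified game. The learner presents $h^*$ as soon as $z_1,\dots,z_{j-1}$ have been taught, and uncertainty probes always report disagreement exactly outside $S$. Let $U$ consist of the points taught in this game, together with the first $\lfloor m/4\rfloor$ points probed after $h^*$ appears. Then $|U|\le3m/8$, and $U$ is independent of $z_j$.

If $z_j\notin U$, the teacher sees the same answers in both games until it has made $\lfloor m/4\rfloor$ probes in stage $j$. If it stops sooner, it fails. So stage $j$ contains that many probes with probability at least $1/2-3/8$. Sum over $j$. □

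The lower bound of Dasgupta et al., like this one, comes from the difficulty of locating an isolated mistake. That difficulty disappears if the teacher can ask broader questions, such as whether the classifier is correct on an entire set of points. Even so, a nearly optimal teacher must ask almost $m$ questions.

**Theorem 12** *Suppose the teacher has unlimited memory, and learns about the current classifier by asking arbitrary yes/no questions about it.*

*(a) If $N\ge m^4$ and $\kappa\le s\le m/100$, succeeding with probability $1/2$ using $s$ examples requires at least $\kappa m/(8000s)$ questions in the worst case.*

*(b) If $t\ell\lambda\le s\le m$, then $O(s)$ examples and $O((\kappa m/s)\log^2m)$ questions suffice.*

PROOF: For (a), use the learner of Section 2.1, and let $\Pi_i$ be the answers received in sweep $i$. With the random tape fixed, the answers determine the teacher's behavior. So if at most $p$ questions are asked, $\Pi$ is a record of size $p$. Apply Lemma 4, whose proof made no use of the limit on memory.

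For (b), run Figure 1 with $p_0=s/m$, $\gamma=1$ and $n=W=t\ell$. Each step with an incorrect classifier raises the count of a point in a fixed smallest teaching set. A point is taught by the time its count reaches $\ell$, so the final classifier is $h^*$. As in Lemma 9, the expected number of examples is at most $s+t\ell\lambda\le2s$. With probability at least $19/20$, every error set has fewer than $m\lambda/s$ points. It can then be spelled out with $O((m\lambda/s)\log m)$ answers. □

## 6. Keeping old black boxes

A machine learner may let the teacher keep its old classifiers. A teacher who keeps all of them can recompute its counts whenever it needs them. What if it can keep only a few?

Allow the teacher to carry $k-1$ boxes of its choice from each round to the next, in addition to its notebook. It can then probe $k$ boxes at a time. The earlier sections are the case $k=1$.

**Theorem 13** *Let $t=1$ and $N=m$.*

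*(a) With $k$ boxes and $O(\log m)$ bits, $O(k\,m^{1/(k+1)}\log(km))$ examples suffice, for any $k\le m$.*

*(b) If a teacher with $k$ boxes and $M$ bits succeeds with probability $1/2$ using $s$ examples, where $2\le s\le m/200$, then*
$$s^{k+2}\,\big(M+5k\ln(2m)\big)\ge m/50.$$

In particular, when $M\le m^{0.99}$, teaching with polylogarithmically many examples requires $\Omega(\log m/\log\log m)$ boxes, and that many suffice.

PROOF OF (a): This is repeated sampling in the manner of Clarkson (1995). Put $\beta=\ln(2km)$, $n=\lceil(m\beta^k)^{1/(k+1)}\rceil$ and $C_0=\mathcal X$. For $i=1,\dots,k$, teach $n$ uniform draws from $C_{i-1}$ and keep the resulting box $h_i$. Stop if it is $h^*$. Otherwise let $C_i=C_{i-1}\cap\Delta(h_i)$; membership in this set can be tested by probing the stored boxes.

A hypothesis that errs on more than a $\beta/n$ fraction of $C_{i-1}$ survives the draws with probability at most $e^{-\beta}$. So with probability at least $1/2$, we have $|C_k|\le m(\beta/n)^k\le n$. Every $C_i$ contains the one-point teaching set, and the teacher finishes by teaching $C_k$. □

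For the lower bound, Lemma 2 is no longer available, because the teacher examines several boxes together. Instead we remove the key from the boxes one at a time, in the order in which the teacher discards them.

PROOF OF (b): Let $\rho=1/s$. The learner has one uniform key $z$ and $80(s+1)$ independent $\rho$-random decoys. In each round it presents $\{z\}\cup B$, where $B$ is the next decoy disjoint from $S$. It presents $h^*$ once $z$ is taught or the decoys run out. Its class has at most $m$ hypotheses.

Since $(1-\rho)^{-s}\le4$, we may argue as in Section 2.2. After fixing the teacher's tape, we can assume that round $i$ presents $(\{z\}\cup Z_i)\setminus S$ for independent $\rho$-random sets $Z_i$, and that $z$ is taught within $s$ rounds with probability at least $0.45$.

*Removing the key.* From now on, expectations refer to the *keyless* game, in which round $i$ presents $Z_i\setminus S$. We run it for exactly $s$ rounds. After the teacher stops, all boxes are discarded and nothing more is taught. Any boxes still held after round $s$ are discarded then. Let $a_1,\dots,a_s$ list the boxes in order of discarding, with ties broken by index. Put $Y_i(x)=\mathbf 1(x\in Z_i)/\rho$ and
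$$V_j=\frac1m\sum_x\mathbb E\Big[\mathbf 1(x\text{ is taught})\prod_{j'>j}Y_{a_{j'}}(x)\Big].$$
Multiplying by all the $Y_i(x)$ conditions on $x$ belonging to every $Z_i$, so $V_0\ge0.45$. Also $V_s\le s/m\le0.005$.

Fix $j$, and suppose box $a=a_j$ is discarded at the end of round $i$. Let $R$ be the set of boxes that have arrived by then and come after $a$ in the list. Then $|R|\le k-1$. Define
$$f(x)=\mathbb E\Big[\mathbf 1(x\text{ is taught})\prod_{i'>i}Y_{i'}(x)\ \Big|\ Z_1,\dots,Z_i\Big].$$
This is a conditional probability, so it lies in $[0,1]$. It depends on the past only through $i$, the batches so far, the notebook, and the boxes kept. Since $i$ is a stopping time, $V_{j-1}-V_j=\mathbb ED$, where
$$D=\frac1m\sum_xf(x)\,(Y_a(x)-1)\prod_{r\in R}Y_r(x).$$

*Counting the possible functions $f$.* A *description* $\omega$ specifies $a$, $i$, $R$, the ordered indices of the boxes kept, the notebook after round $i$, and the batches of rounds $a,\dots,i$. The batches before round $a$ do not depend on $Z_a$, and the boxes kept all lie in $R$. So $\omega$ and the sets $(Z_r)_{r\ne a}$ determine $f$. Let $D_\omega$ be the resulting value of $D$, taking $f=0$ if $\omega$ does not describe a valid state.

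At most $2^M(2m)^{2k+g}$ descriptions contain exactly $g$ examples. Give each of them the weight
$$w(\omega)=M+(2k+2g+1)\ln(2m),$$
so that $\sum_\omega e^{-w(\omega)}\le1$.

*Bounding one description.* Put $\nu=\rho^km$ and $\eta=1/(10s)$. Fix $\omega$, and let $Z_R=\bigcap_{r\in R}Z_r$, with $Z_\emptyset=\mathcal X$. Then
$$\eta\nu D_\omega=\eta\rho^{k-1-|R|}\sum_{x\in Z_R}f(x)\big(\mathbf 1(x\in Z_a)-\rho\big).$$
Given the sets other than $Z_a$, the terms are independent and centered. Using $e^y\le1+y+y^2$ for $y\le1$, the conditional expectation of $e^{\eta\nu D_\omega}$ is at most $\exp(\eta^2\rho^{k-|R|}|Z_R|)$. Now $|Z_R|$ is binomial with mean $\rho^{|R|}m$, and $e^y-1\le2y$ on $[0,1]$. Therefore
$$\mathbb Ee^{\eta\nu D_\omega}\le e^{2\eta^2\nu}.$$

*Summing.* Let $\omega_j$ be the description that actually occurs for box $a_j$. By Jensen's inequality,
$$\mathbb E\big[\eta\nu D_{\omega_j}-w(\omega_j)\big]\le\ln\sum_\omega\mathbb Ee^{\eta\nu D_\omega-w(\omega)}\le2\eta^2\nu.$$
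Thus $V_{j-1}-V_j\le2\eta+\mathbb Ew(\omega_j)/(\eta\nu)$. Each example is given while at most $k$ boxes are held, so it appears in at most $k$ of the $\omega_j$. It follows that $\sum_jw(\omega_j)\le s(M+5k\ln(2m))$. Summing over $j$,
$$0.44\le V_0-V_s\le0.2+\frac{10s^2\,(M+5k\ln(2m))}{\nu}.$$
Since $\nu=m/s^k$, the theorem follows. □
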